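\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\mR{{\mathbb R}}
\def\mT{{\mathbb T}}
\def\mE{{\mathbb E}}
\def\mP{{\mathbb P}}
\def\w{{\bf w}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\g{{\bf g}}
\def\q{{\bf q}}
\def\bi{{\bf i}}
\def\1{{\bf 1}}
\def\0{{\bf 0}}
\def\eps{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\underline{\textbf{\emph{#1}}}\ }

\begin{document}

\title{Treelike neural networks capacity as a function of the width -- every even width can be optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}}\vspace*{0.1in}

We study how the memory capacity $c(d)$ of a \emph{treelike committee machine} (TCM) with unit norm neurons can depend on its even width $d$. Stojnic \cite{Sto24} derived an upper bound $\bar c(d)$ for generic activations from \emph{partially lifted} Random Duality Theory (pl RDT), and found it to be largest at $d=2$ in his nonlinear examples. We prove that \emph{every} even width is the optimal one for some smooth bounded activation. Its true capacity can exceed that of all other even widths by any factor below \textbf{\emph{two}}, and two is best possible. We also show that, on a finite chain of widths in which each divides the next, the capacity and its upper bound obey just one law: $d\,c(d)$ and $d\,\bar c(d)$ are nondecreasing. Any two positive sequences $c\le\bar c$ that obey it are realized by a single activation, up to a common scale and an arbitrarily small error. Hence no constant factor improvement of the pl RDT bound holds for all activations, while for some activations the bound is too large by an arbitrary factor and ranks the widths in the wrong order. The proofs rest on matching lower and upper capacity bounds for activations with several separated frequencies.

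\vspace*{0.15in}\noindent{\bf Index Terms: TCM neural networks; Capacity lower bounds; Optimal width; Lifted random duality theory}.

\section{Introduction}

A network with a fixed number of weights can distribute them over a few large neurons or over many small ones. Which choice stores more data? For treelike networks with \emph{sign} neurons, the classical calculations favor many small ones \cite{BHS92,EKTVZ92}. For \emph{quadratic} and \emph{ReLU} neurons, the upper bounds of \cite{Sto24} point the other way. They decrease with the width and are largest for two neurons. For example, the quadratic pl RDT bound is $4.065$ at $d=2$ and $3.657$ at $d=4$.

Upper bounds alone cannot rank two architectures, so these findings raise two questions. How can the true capacity depend on the width? And how much of that dependence does the generic bound of \cite{Sto24} capture? We address both after fixing the model.

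\subsection{Treelike networks -- model and notation}

\noindent\textbf{\emph{Architecture:}} There are $n=d\delta$ inputs and $d$ hidden neurons with a common continuous activation $f:\mR\to\mR$. Neuron $j$ reads its own $\delta$ inputs and has weights $\z^{(j)}\in\mR^\delta$. A data set consists of blocks $X^{(1)},\dots,X^{(d)}\in\mR^{m\times\delta}$ and labels $\y\in\{-1,1\}^m$. Let $Q(\z)$ be the $m\times d$ matrix with columns $X^{(j)}\z^{(j)}$, and let $Q_k(\z)$ be its $k$-th row. Given output weights $\w$, the data set is \emph{memorized} if some $\z$ satisfies
\begin{equation}\label{eq:mem}
y_k\sum_{j=1}^d w_jf(Q_{kj}(\z))>0,\qquad 1\le k\le m.
\end{equation}

\noindent\textbf{\emph{Memory capacity:}} Let $m=\lfloor\alpha n\rfloor$ and $n\to\infty$, with $d$ and $f$ fixed. We do not presuppose a sharp threshold, and set
\begin{align*}
c_-(d;f)&\triangleq\sup\{\alpha:\ \min_\y\mP_X((X,\y)\mbox{ is memorized})\to1\},\\
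c_+(d;f)&\triangleq\inf\{\alpha:\ \max_\y\mP_X((X,\y)\mbox{ is memorized})\to0\}.
\end{align*}
Then $c_-\le c_+$, and a statement about $c_\pm$ applies to both. Such a statement covers independent random labels as well as the choice $\y=\1$ made in \cite{Sto24}.

\subsection{Technical assumptions}

\noindent\textbf{\emph{Network architecture assumptions:}} As in the quadratic and ReLU analyses of \cite{Sto24}, \textbf{\emph{(i)}} all widths are even, \textbf{\emph{(ii)}} half of the entries of $\w$ are $-1$ and half are $1$, and \textbf{\emph{(iii)}} $\|\z^{(j)}\|_2=1$. The last assumption fixes the scale on which $f$ is read and is essential for our constructions. It is dropped only in Section \ref{sec:quad}.

\noindent\textbf{\emph{Data related assumptions:}} The entries of the $X^{(j)}$ are iid standard normals. The labels do not depend on them. ``With high probability'' (whp) refers to $n\to\infty$ and is uniform in $\y$. The letter $\g$ denotes a standard normal vector in $\mR^d$.

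\subsection{Prior work}

\underline{\emph{Counting and replica theory:}} A single perceptron has capacity $2$ \cite{Cover65,Gar88}. Sign TCMs were bounded by counting in \cite{MD89} and analyzed by replicas in \cite{BHS92,EKTVZ92}. The replica predictions of \cite{BMZ19,ZP21} for other activations concern $d\to\infty$. The authors of \cite{ZP21} remark that narrow networks may behave differently from wide ones. They also predict that the capacity grows at most logarithmically with the Gaussian norm of $f'$.

\underline{\emph{Random duality:}} Upper bounds at fixed width were developed for sign activations in \cite{Sto23a,Sto23b} and for generic ones in \cite{Sto24}, which is our starting point. The fully lifted theory was applied to the wide limit in \cite{Sto24b}.

\underline{\emph{Rigorous results for nonconvex models:}} For the negative perceptron, \cite{MZZ21} gives bounds that match to leading order as the margin tends to $-\infty$. The preprint \cite{OAI26} gives a variational formula for the free energy of a single spherical perceptron with a bounded continuous potential. Neither compares networks of different widths. Closest to our methods is \cite{MZ22}, which studies the laws of low dimensional projections of Gaussian data. It proves an outer bound in terms of relative entropy, and an inner bound by a second moment and Hermite expansions. We use both ideas, on several scales at once and with one overlap per neuron.

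\underline{\emph{Other ideas that we use:}} Weighted second moments come from \cite{AP04}, and the use of a sign symmetry in perceptron second moments from \cite{APZ19}. Entropy constraints on nested marginals are the mechanism of the generalized random energy model \cite{Der85}, especially in the form studied in \cite{BK12}. Inequality (\ref{eq:han}) below is a variant of Han's inequality \cite{Han78}.

\subsection{Contributions}

Let $\bar c(d;f)$ be the pl RDT bound of \cite{Sto24}, recalled in Section \ref{sec:law}.

\underline{\emph{Main results:}}
\textbf{\emph{(i)}} For every width $d_0$ there is a smooth bounded activation whose capacity at $d_0$ is almost twice its supremum over \emph{all} other widths. The factor two is optimal (Theorem \ref{thm:peak}).
\textbf{\emph{(ii)}} Along any finite divisibility chain of widths, such as $2,4,8,\dots,2^K$, we determine all the shapes that the pair (capacity, pl RDT bound) can have (Theorem \ref{thm:profile}).
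\textbf{\emph{(iii)}} For multi-frequency activations, we find the leading order of the capacity and of the pl RDT bound at every fixed width (Theorems \ref{thm:cap} and \ref{thm:pl}).
\textbf{\emph{(iv)}} The largest possible advantage of two neurons over $d$ neurons, a factor $d/2$, is also approached by the quadratic activation, if the labels are sparse and the norms are trained (Theorem \ref{thm:quad}).

Table \ref{tab:1} lists the resulting sharp constants. The activations in (i)--(iii) are built for the purpose and oscillate rapidly. We do not decide whether $d=2$ is optimal for the quadratic activation with balanced labels.

\begin{table}[h]
\caption{Extreme values over all activations with finite positive capacities and bounds}\label{tab:1}
\centering
\begin{tabular}{ccc}
\hline\hline
\textbf{Ratio} & \textbf{Infimum} & \textbf{Supremum}\\
\hline
$c_-(2;f)/c_-(d;f)$, \ $d\ge4$ & $0$ & $d/2$\\
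$\bar c(2;f)/\bar c(d;f)$, \ $d\ge4$ & $0$ & $d/2$\\
$c_-(d_0;f)/\sup_{d\ne d_0}c_+(d;f)$, \ any $d_0$ & $0$ & $2$\\
\hline\hline
\end{tabular}
\end{table}

\section{Algebraic preliminaries}

\subsection{A law valid for all activations}\label{sec:law}

Set
\[
\zeta_d(\g)\triangleq\min_{\q:\ \sum_jw_jf(q_j)\ge0}\|\g-\q\|_2^2,\qquad h_d(s)\triangleq-\log\mE e^{-s\zeta_d(\g)}.
\]
The bound $\bar c(d;f)$ of \cite[Theorem 3]{Sto24} is the infimum of the $\alpha$ for which
\[
\sup_{c_3>0}\inf_{\gamma>0}\left(\frac{c_3}2+\gamma+\frac{\alpha}{c_3}h_d\Big(\frac{c_3}{4\gamma}\Big)-\gamma_{sph}+\frac1{2c_3}\log\Big(1-\frac{c_3}{2\gamma_{sph}}\Big)\right)>0,
\qquad\gamma_{sph}=\frac{c_3+\sqrt{c_3^2+4}}4 .
\]
We use only this definition from \cite{Sto24}. Put $x=2\gamma_{sph}>1$ and $s=c_3/(4\gamma)$, so that $c_3=x-1/x$. After multiplication by $c_3$, the expression in parentheses becomes
\begin{equation}\label{eq:E}
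{\mathcal E}_\alpha(x,s)\triangleq\frac{(x-1/x)^2}{4s}+\alpha h_d(s)-\log x-\frac{1-x^{-2}}2 .
\end{equation}
Thus $\bar c(d;f)$ is the infimum of the $\alpha$ such that $\inf_{s>0}{\mathcal E}_\alpha(x,s)>0$ for some $x>1$.

\begin{lemma}(Splitting into subnetworks)\label{lem:split}
If $d$ divides $d'$, then for every activation
\[
d'c_-(d';f)\ge d\,c_-(d;f)\qquad\mbox{and}\qquad d'\bar c(d';f)\ge d\,\bar c(d;f).
\]
\end{lemma}
\begin{proof}
Split the neurons into $N=d'/d$ groups of size $d$, each with balanced output weights. If every group satisfies (\ref{eq:mem}), so does their sum. This happens whp when $m=\lfloor\alpha d\delta\rfloor$ and $\alpha<c_-(d;f)$, which proves the first claim. The same splitting bounds $\zeta_{d'}$ by a sum of $N$ independent copies of $\zeta_d$. Hence $h_{d'}\le Nh_d$, and the second claim follows from (\ref{eq:E}).
\end{proof}

\subsection{Multi-frequency activations}

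Let $\mT=\mR/2\pi{\mathbb Z}$, and let $|\cdot|$ denote the uniform probability measure on any power of $\mT$. Take exponents $0<\tau_1<\dots<\tau_L$ and a smooth nonzero $\psi:\mT^L\to\mR$ with
\begin{equation}\label{eq:sym}
\psi(-\theta)=\psi(\theta),\qquad\psi(\theta+\pi\1)=-\psi(\theta).
\end{equation}
We call the coordinates of $\mT^L$ \emph{levels}. For $0\le i\le L$, let $\psi_i$ be the maximum of $\psi$ over the levels $i+1,\dots,L$. It is a Lipschitz function of the first $i$ levels. For $\theta=(\theta^{(1)},\dots,\theta^{(d)})\in(\mT^L)^d$ set
\[
\Psi_i(\theta)\triangleq\sum_{j=1}^d\psi_i(\theta^{(j)}),\qquad B_i\triangleq\{\Psi_i>0\},\qquad\beta_i\triangleq\log(1/|B_i|).
\]
We call $(\psi,\tau)$ a \emph{template} if $|\{\Psi_i=0\}|=0$ for all $i$ and $d$. Then $B_0$ is the whole torus, $B_0\supseteq\dots\supseteq B_L$, and $|B_L|=1/2$. A template defines the smooth, bounded and even activations
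\[
f_\Lambda(x)\triangleq\psi(\omega_1x,\dots,\omega_Lx),\qquad\omega_i\triangleq e^{\tau_i\Lambda}.
\]
The parameter $\Lambda$ is large, but stays fixed as $n\to\infty$. For $y=\pm1$ and $\q\in\mR^d$, let $\Theta_y(\q)\in(\mT^L)^d$ have the coordinates $\omega_lq_j+\pi1_{\{yw_j=-1\}}$. By (\ref{eq:sym}),
\begin{equation}\label{eq:phase}
y\sum_jw_jf_\Lambda(q_j)=\Psi_L(\Theta_y(\q)).
\end{equation}
As $\Lambda\to\infty$, the law of $\Theta_y(\g)$ tends to the uniform one. Indeed, its Fourier coefficient at an integer vector $\xi\ne0$ has modulus $\exp(-\frac12\sum_j(\xi^{(j)}\cdot\omega)^2)\to0$.

For a probability measure $\nu$ on $(\mT^L)^d$, consider its marginal on the first $i$ levels of all $d$ neurons. Let $D_i(\nu)$ be the relative entropy of this marginal with respect to the uniform measure, with $D_0=0$. Call $\nu$ \emph{admissible} if $\nu(B_L)=1$, and define
\begin{equation}\label{eq:H}
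H_d\triangleq\inf_{\nu\ {\rm admissible}}\ \max_{1\le i\le L}\frac{D_i(\nu)}{\tau_i},\qquad\qquad\bar H_d\triangleq\max_{1\le i\le L}\frac{\beta_i}{\tau_i}.
\end{equation}
Jensen's inequality gives $D_i(\nu)\ge\beta_i$ for admissible $\nu$, and the uniform measure on $B_L$ is admissible. Therefore $0<\bar H_d\le H_d\le(\log2)/\tau_1$.

We use two standard entropy inequalities. With ${\rm ent}(\cdot)$ the binary entropy, for any event $S$,
\begin{equation}\label{eq:cond}
\nu(S)\,D_i(\nu(\cdot|S))\le D_i(\nu)+{\rm ent}(\nu(S)),\qquad\nu(S)\log(1/|S|)\le D_L(\nu)+\log2 .
\end{equation}
The first holds because the mutual information between $1_S$ and the first $i$ levels is at most ${\rm ent}(\nu(S))$. The second is the data processing inequality for $1_S$.

\section{Entropy based capacity analysis}

\begin{theorem}(Memory capacity; multi-frequency activations)\label{thm:cap}
For every template and every width $d$,
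\[
\boxed{\ \lim_{\Lambda\to\infty}\frac{c_\pm(d;f_\Lambda)}{\Lambda}=\frac1{H_d}.\ }
\]
\end{theorem}

\begin{proof}
Write $\alpha=a\Lambda$. Step 1 proves the upper bound and Steps 2--4 prove the lower bound. Constants $C$ do not depend on $\Lambda$, $n$ or $\y$.

\step{1) Ruling out memorization:} Let $a>1/H_d$. Let ${\mathcal M}$ be the weakly compact set of probability measures on $\{\Psi_L\ge0\}$. Every $\nu\in{\mathcal M}$ has $aD_i(\nu)>\tau_i$ for some $i$. For admissible $\nu$ this follows from (\ref{eq:H}), and any other $\nu$ charges a null set, so that $D_L(\nu)=\infty$.

By the Donsker--Varadhan formula, $D_i(\nu)$ is the supremum of $\int u\,d\nu$ over Lipschitz functions $u$ of the first $i$ levels with $\int e^u=1$. By compactness, there are $\eps>0$ and finitely many such pairs $(u,i)$ with the following property: each $\nu\in{\mathcal M}$ satisfies $a\int u\,d\nu>\tau_i+4\eps$ for one of them. If $\z$ memorizes the data, then by (\ref{eq:phase}) the empirical measure of the points $\Theta_{y_k}(Q_k(\z))$ lies in ${\mathcal M}$. So, for one of the pairs,
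\begin{equation}\label{eq:U}
U(\z)\triangleq\frac am\sum_ku(\Theta_{y_k}(Q_k(\z)))>\tau_i+4\eps .
\end{equation}

Fix a pair. Give the weights the metric $\varrho(\z,\z')=\max_j\|\z^{(j)}-\z'^{(j)}\|_2$. For $t=e^{-(\tau_i+\eps)\Lambda}$, take a $t$-net with at most $(3/t)^n$ points. Whp all blocks have operator norm at most $3\sqrt m$, and then
\begin{equation}\label{eq:op}
\|Q(\z)-Q(\z')\|_F^2\le9dm\,\varrho(\z,\z')^2 .
\end{equation}
Moving $\z$ to the net therefore changes $U$ by at most $C\omega_it$, which is below $\eps$ for large $\Lambda$. Since $\mE e^{u(\Theta_y(\g))}\to1$ as $\Lambda\to\infty$, Markov's inequality gives $\mP(U(\z')\ge\tau_i+3\eps)\le e^{-n\Lambda(\tau_i+2\eps)}$ at each net point. The union bound is $(3e^{-\eps\Lambda})^n\to0$. Thus whp no $\z$ satisfies (\ref{eq:U}), and $c_+(d;f_\Lambda)\le a\Lambda$.

\step{2) Choosing the second moment weights:} Now let $a<1/H_d$. Pick an admissible $\nu$ with $aD_i(\nu)<\tau_i$ for all $i\ge1$. We modify it three times.
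\begin{itemize}
\item Condition it on a compact subset of $B_L$ of nearly full $\nu$-measure.
\item Convolve it with a smooth density of small support.
\item Average it over the permutations of the neurons and the reflections $\theta^{(j)}\mapsto-\theta^{(j)}$.
\end{itemize}
The first operation preserves the strict inequalities by (\ref{eq:cond}). The other two preserve them by convexity. We obtain a smooth density $V$ with these symmetries, supported in $\{\Psi_L\ge\eta\}$ for some $\eta>0$. Write $D_i$ for its entropies. Fix $\eps>0$ smaller than all gaps $\tau_{i+1}-\tau_i$ and such that $aD_i\le\tau_i-3\eps$ for $i\ge1$.

Different neurons may have overlaps on different scales, so we need more general marginals. For $\bi=(i_1,\dots,i_d)\in\{0,\dots,L\}^d$, let $V_\bi$ be the marginal density of the coordinates $\theta^{(j)}_l$ with $l\le i_j$. Let $D_\bi=\int V\log V_\bi$. We claim that
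\begin{equation}\label{eq:han}
D_\bi\le\frac1d\sum_{j=1}^dD_{i_j}.
\end{equation}
Order the coordinates first by level and then by neuron. Let $\kappa_{jl}$ be the conditional relative entropy of $\theta^{(j)}_l$ given all earlier coordinates. The chain rule gives $D_i=\sum_{l\le i}\sum_j\kappa_{jl}$. Conditioning on fewer coordinates can only lower a conditional relative entropy, so $D_\bi\le\sum_j\sum_{l\le i_j}\kappa_{jl}$. The left side is invariant under cyclic shifts of $\bi$, and averaging over these shifts gives (\ref{eq:han}).

Next we place correlation thresholds between the frequencies:
\[
\sigma_i\triangleq e^{-(\tau_{i+1}-\eps)\Lambda}\quad(0\le i<L),\qquad\sigma_L\triangleq0,\qquad r_i\triangleq\sqrt{1-\sigma_i^2}.
\]
Define the weight of a sample and its smoothed versions by
\[
W_y(\q)\triangleq\frac{V(\Theta_y(\q))}{\mE V(\Theta_y(\g))},\qquad P_\bi W_y(\q)\triangleq\mE W_y\big((r_{i_j}q_j+\sigma_{i_j}g_j)_{j\le d}\big).
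\]
The function $W_y$ is even in each coordinate. We claim that, as $\Lambda\to\infty$,
\begin{equation}\label{eq:smooth}
\sup_\q|P_\0W_y(\q)-1|\le C\Lambda^{-2},\qquad\limsup\mE\big[W_y(\g)\log P_\bi W_y(\g)\big]\le D_\bi .
\end{equation}
To see this, expand $V$ in its Fourier series. The smoothing turns a factor $\exp(\sqrt{-1}\,vq_j)$, where $v=\xi^{(j)}\cdot\omega$, into $\exp(\sqrt{-1}\,vr_{i_j}q_j-\sigma_{i_j}^2v^2/2)$. There are three kinds of terms.
\begin{itemize}
\item Terms with $\|\xi\|_1>\Lambda$ have total size $O(\Lambda^{-2})$, since $V$ is smooth.
\item Suppose $\|\xi\|_1\le\Lambda$ and $\xi^{(j)}_l\ne0$ for some $j$ and $l>i_j$. Then $|v|\ge\omega_{i_j+1}/2$, so the modulus of the term is multiplied by at most $\exp(-e^{2\eps\Lambda}/8)$.
\item The remaining terms belong to the Fourier series of $V_\bi$. For each of them $\sigma_{i_j}v\to0$ for all $j$, so at any fixed $\q$ the smoothing changes it by $o(1)$.
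\end{itemize}
For $\bi=\0$ only the constant term is of the third kind. This gives $\mE V(\Theta_y(\g))=1+O(\Lambda^{-2})$ and the first claim. In general, $P_\bi W_y-V_\bi\circ\Theta_y\to0$ pointwise and boundedly. The $\limsup$ in (\ref{eq:smooth}) is thus at most $\int V\log(V_\bi+t)$ for every $t>0$. Letting $t\downarrow0$ gives the second claim.

\step{3) Handling the second moment:} Fix a large $\Lambda$. Call $Q\in\mR^{m\times d}$ \emph{typical} if all its entries are at most $\log n$ in absolute value and
\[
\frac1m\sum_k\log P_\bi W_{y_k}(Q_k)\le D_\bi+\frac{\eps}{ad}\qquad\mbox{for all }\bi .
\]
With $d\z$ the uniform probability measure on the product of spheres, set
\[
F(Q)\triangleq1_{\{Q\ {\rm typical}\}}\prod_kW_{y_k}(Q_k),\qquad Z\triangleq\int F(Q(\z))\,d\z .
\]
Then $\mE Z$ is the probability that $Q$ is typical when its rows are independent, with the bounded densities $W_{y_k}$ relative to the Gaussian law. The summands $\log P_\bi W_{y_k}(Q_k)$ are bounded above and have one of two laws. By (\ref{eq:smooth}) and the law of large numbers, $\mE Z\to1$.

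We have $\mE Z^2=\mE\,\Gamma(\rho)$. Here $\rho_1,\dots,\rho_d$ are independent inner products of pairs of uniform unit vectors in $\mR^\delta$. Also $\Gamma(\rho)=\mE F(Q)F(Q')$, where $Q,Q'$ are standard normal matrices whose corresponding entries in column $j$ have correlation $\rho_j$. By the Hermite expansion, $\Gamma$ is a power series with nonnegative coefficients. Say that $\rho$ has \emph{type} $\bi$ if each $i_j$ is the least index with $|\rho_j|\le r_{i_j}$.

Consider a type $\bi\ne\0$. We increase each $|\rho_j|$ to $r_{i_j}$, drop the indicator in $F(Q')$, and integrate over $Q'$. Typicality of $Q$, the bound $m\le a\Lambda d\delta$, and (\ref{eq:han}) then give
\[
\Gamma(\rho)\le\mE\Big[F(Q)\prod_kP_\bi W_{y_k}(Q_k)\Big]\le e^{m(D_\bi+\eps/(ad))}\le\exp\Big(\delta\Lambda\Big(\eps+\sum_{j:\,i_j>0}(\tau_{i_j}-3\eps)\Big)\Big).
\]
The density of $\rho_j$ is at most $C\sqrt\delta(1-\rho_j^2)^{(\delta-3)/2}$. The probability of this type is therefore at most
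\[
\prod_{j:\,i_j>0}C\sqrt\delta\,\sigma_{i_j-1}^{\delta-3}=\exp\Big(o(\delta)-\delta\Lambda\sum_{j:\,i_j>0}(\tau_{i_j}-\eps)\Big).
\]
Its contribution to $\mE Z^2$ is at most $e^{o(\delta)-\eps\Lambda\delta}\to0$.

For type $\0$ we drop both indicators. Let $\hat W_y(\ell)$, $\ell\in{\mathbb N}_0^d$, be the Hermite coefficients of $W_y$. They vanish unless every entry of $\ell$ is even. By (\ref{eq:smooth}), each row contributes a factor
\[
1+\sum_{\ell\ne0}\hat W_y(\ell)^2\rho^\ell\le1+\frac{\|\rho\|_2^2}{r_0^2}\big(\mE[W_y(\g)P_\0W_y(\g)]-1\big)\le1+C\Lambda^{-2}\|\rho\|_2^2 .
\]
Hence $\Gamma(\rho)\le\exp(C\delta\|\rho\|_2^2/\Lambda)$. The even moments of $\sqrt\delta\rho_j$ are at most those of a standard normal. So this type contributes at most $(1-2C/\Lambda)^{-d/2}\le2$. Altogether, for large $n$,
\begin{equation}\label{eq:third}
\mP(Z>0)\ge(\mE Z)^2/\mE Z^2\ge1/3 .
\end{equation}

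\step{4) Reaching high probability:} Let ${\mathcal T}$ be the compact set of $T\in[-\log n,\log n]^{m\times d}$ such that $y_k\sum_jw_jf_\Lambda(T_{kj})\ge\eta$ for all $k$. The function
\[
R(X)\triangleq\min_{\z,\ T\in{\mathcal T}}\|Q(\z)-T\|_F
\]
is $1$-Lipschitz in the Frobenius norm of $X$. By (\ref{eq:third}), it vanishes with probability at least $1/3$. Gaussian concentration gives $R(X)\le\log n$ whp.

Take minimizers $\z,T$. Obtain $\Delta$ from $T-Q(\z)$ by setting to zero the entries of absolute value below $1/\log n$. Then $\sum_{k,j}|\Delta_{kj}|\le\log^3n$. Put
\[
\tilde\z^{(j)}=\z^{(j)}+\delta^{-1}(X^{(j)})^T\Delta_{:,j}.
\]
Whp every entry of $\delta^{-1}X^{(j)}(X^{(j)})^T-I$ is at most $(\log n)/\sqrt\delta$ in absolute value. It follows that $Q(\tilde\z)-T$ tends to zero uniformly over its entries. Since $|Q_{kj}(\z)|\le2\log n$, it also follows that $\|\tilde\z^{(j)}\|_2^2=1+O(\log^6n/n)$. Normalizing the $\tilde\z^{(j)}$ thus changes each entry of $Q(\tilde\z)$ by $o(1)$. As $f_\Lambda$ is Lipschitz and $\eta>0$, the normalized weights satisfy (\ref{eq:mem}). Therefore $c_-(d;f_\Lambda)\ge a\Lambda$.
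\end{proof}

\section{\emph{Partially lifted} RDT for multi-frequency activations}

By Theorem \ref{thm:cap}, memorization needs one law $\nu$ whose entropy is small at all levels simultaneously. The pl RDT bound turns out to test the levels one at a time.

\begin{theorem}(Pl RDT bound; multi-frequency activations)\label{thm:pl}
For every template and every width $d$,
\[
\boxed{\ \lim_{\Lambda\to\infty}\frac{\bar c(d;f_\Lambda)}{\Lambda}=\frac1{\bar H_d}.\ }
\]
\end{theorem}

\begin{proof}
We first estimate $h_d$ and then insert the estimates into (\ref{eq:E}). Put $\omega_{L+1}=\infty$.

\step{1) Estimating the distance:} Fix $\eta>0$ and let $\Lambda$ be large. Suppose that $\Psi_i(\Theta_1(\g))\ge\eta$. For $l=i+1,\dots,L$ in turn, move each $g_j$ by at most $\pi/\omega_l$, so that its phase at level $l$ agrees with a fixed maximizer in the definition of $\psi_i$. Each move changes the earlier phases by $o(1)$. We end at a point where $\Psi_L>0$, and so $\zeta_d(\g)\le C/\omega_{i+1}^2$.

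Suppose instead that $\Psi_i(\Theta_1(\g))\le-\eta$. Since $\Psi_L\le\Psi_i$ and $\Psi_i\circ\Theta_1$ is $C\omega_i$-Lipschitz, we get $\zeta_d(\g)\ge(\eta/(C\omega_i))^2$.

Now use the equidistribution of $\Theta_1(\g)$ and let $\eta\downarrow0$. For $1\le i\le L$, uniformly in the stated ranges,
\begin{equation}\label{eq:h}
h_d(s)\le\beta_i+o(1)\quad\mbox{if }s\le\omega_{i+1}^2/\Lambda^2,\qquad h_d(s)\ge\beta_i-o(1)\quad\mbox{if }s\ge\Lambda\omega_i^2 .
\end{equation}
Since $\Psi_0$ is a positive constant, we also have $h_d(s)\le Cs/\omega_1^2$ for all $s$.

\step{2) Optimizing:} Let $\alpha=a\Lambda$ with $a<1/\bar H_d$. Given $x$, choose $s=(x^2-1)/2$. Then
\[
{\mathcal E}_\alpha(x,s)=a\Lambda h_d(s)-\tfrac12\log(1+2s).
\]
If $\omega_i^2\le\Lambda^2s\le\omega_{i+1}^2$ with $i\ge1$, this is at most $(a\beta_i-\tau_i+o(1))\Lambda<0$. If $s\le s_1\triangleq\omega_1^2/\Lambda^2$, concavity of the logarithm bounds it by $\frac{s}{s_1}\big(aC/\Lambda-\frac12\log(1+2s_1)\big)<0$. Hence $\bar c\ge a\Lambda$.

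Now let $a>1/\bar H_d$. Pick $i$ with $a\beta_i>\tau_i$, and take $x=\Lambda^2\omega_i$. The last two terms of (\ref{eq:E}) sum to $-(\tau_i+o(1))\Lambda$. For $s\ge\Lambda\omega_i^2$, the second term is at least $(a\beta_i-o(1))\Lambda$. For smaller $s$, the first term is at least $\Lambda^3/5$. So $\inf_s{\mathcal E}_\alpha(x,s)>0$ and $\bar c\le a\Lambda$.
\end{proof}

\section{Specialization to particular activations}

\subsection{Adding a slow frequency}

We build templates one level at a time. The idea is as follows. If $\max\psi=1$, the fast levels let each neuron contribute up to $1$ in the correct direction. We add a slower level at which a neuron occasionally contributes $A$ in the wrong direction. A wide network can absorb such errors. A narrow one has to avoid them, which costs entropy at the slow level.

Multiplying $\psi$ by a positive constant changes nothing above, so we normalize $\max\psi=1$ before each step. For small $\mu\in\{1/N:N\in{\mathbb N}\}$, fix a smooth even $\chi_\mu:\mT\to[-1,1]$ with
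\[
\chi_\mu(\theta+\pi)=-\chi_\mu(\theta),\qquad|\{\chi_\mu=-1\}|=\mu,\qquad|\{\chi_\mu<0\}|\le\mu+\mu^2 .
\]
A bump at $0$ minus the same bump at $\pi$ will do. Given $A>1$, $\lambda>0$ and an integer $\ell\ge1$, add a new first level $*$ by setting
\begin{equation}\label{eq:add}
\psi^\mu(\theta_*,\theta)\triangleq A\chi_\mu(\theta_*)+\psi(\theta),\qquad\tau_*\triangleq\mu^\ell/\lambda .
\end{equation}
Each new function $\Psi_i$ has the form $AY+Y'$, where $Y,Y'$ do not depend on $A$ and $Y'\ne0$ almost everywhere. Its zero sets for distinct $A$ are thus disjoint up to null sets. So (\ref{eq:add}) is a template for all small $\mu$, provided $A$ avoids a countable set. We always take $A$ irrational and outside this set.

\begin{lemma}(An obstacle that pl RDT detects)\label{lem:add}
Let $H_d^\mu,\bar H_d^\mu$ be the quantities (\ref{eq:H}) of the template (\ref{eq:add}). As $\mu\to0$,
\[
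H_d^\mu\to\max(H_d,J_d),\qquad\bar H^\mu_d\to\max(\bar H_d,J_d),\qquad
J_d\triangleq\begin{cases}\infty,&\lceil d/A\rceil<\ell,\\ \lambda\binom d\ell,&\lceil d/A\rceil=\ell,\\ 0,&\lceil d/A\rceil>\ell.\end{cases}
\]
For $\ell=1$ and fixed $d$, the convergence is uniform in $A>d$.
\end{lemma}
\begin{proof}
Let $p=\lceil d/A\rceil$, so that $(p-1)A<d<pA$. Consider the $d$ numbers $\chi_\mu(\theta_*^{(j)})$. Let $E$ be the event that fewer than $p$ of them are negative, and let $E_0$ be the event that all of them vanish. The set $B_*=\{A\sum_j\chi_\mu(\theta_*^{(j)})+d>0\}$ contains $E$. It misses every point where $p$ of the numbers equal $-1$ and the others vanish. Hence $1-|E|$ and $1-|B_*|$ are both $(1+o(1))\binom dp\mu^p$, and
\begin{equation}\label{eq:J}
\log(1/|E|)/\tau_*\to J_d,\qquad\log(1/|B_*|)/\tau_*\to J_d .
\end{equation}
On $E_0$ the old and the new sets $B_i$ coincide, and $|E_0|\to1$. This proves the claim about $\bar H_d^\mu$. It also gives $\liminf H_d^\mu\ge J_d$, so we may assume $J_d<\infty$.

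For the upper bound on $H_d^\mu$, let $\nu$ be admissible for $\psi$. Draw $\theta_*$ uniformly from $E$. If none of the $d$ numbers is negative, draw $\theta$ from $\nu$. Otherwise, which has probability $O(\mu)$, draw $\theta$ uniformly from the fixed nonempty open set $\{\sum_j\psi(\theta^{(j)})>(p-1)A\}$. The resulting law is admissible for $\psi^\mu$. It has $D_*=\log(1/|E|)$, and the chain rule bounds its entropy at an old level $i$ by $D_i(\nu)+O(\mu)$. With (\ref{eq:J}), this gives $\limsup H^\mu_d\le\max(H_d,J_d)$.

Finally, let $\nu^\mu$ be optimal for $\psi^\mu$ up to $o(1)$. Then $D_*(\nu^\mu)=O(\tau_*)\to0$, and Pinsker's inequality gives $\nu^\mu(E_0)\to1$. The law $\nu$ of $\theta$ given $E_0$ is admissible for $\psi$. By the chain rule and convexity, $D_i(\nu^\mu)\ge\nu^\mu(E_0)D_i(\nu)$ at every old level. Hence $\liminf H_d^\mu\ge H_d$.

If $A>d$, then $p=1$ and the ``otherwise'' case does not occur. None of the estimates then involves $A$.
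\end{proof}

We can hide the obstacle from pl RDT by cutting very thin holes into it. The holes make distances short, but they are too small to help the network.

\begin{lemma}(An obstacle that pl RDT misses)\label{lem:hide}
Fix a template, a width $e$, a number $\lambda>0$, and a finite set of widths. There are templates whose quantities (\ref{eq:H}) are, on that set, arbitrarily close to $\max(H_d,\lambda d1_{\{d\le e\}})$ and $\bar H_d$, respectively.
\end{lemma}
\begin{proof}
Take $A\in(e,e+1)$ and add two slow levels:
\[
\psi^{\mu,\mu'}(\theta_*,\theta_\circ,\theta)\triangleq A\chi_\mu(\theta_*)\big(1-\chi_{\mu'}(\theta_\circ)^2\big)+\psi(\theta),\qquad\tau_*=\mu/\lambda,\qquad\tau_\circ=\sqrt\mu .
\]
As before, this is a template for small $\mu$ if $A$ avoids a countable set. A suitable $\theta_\circ$ cancels the first summand, so $B_*$ is the whole torus. Also $B_\circ\supseteq E_0$, so $\beta_\circ/\tau_\circ=O(\sqrt\mu)$. The other sets $B_i$ agree with the old ones on $E_0$. Thus the new $\bar H_d$ tends to the old one as $\mu\to0$, uniformly in $\mu'$.

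Now fix $\mu$. Regard $\psi^\mu$, with $\ell=1$, as having an unused level $\circ$. This does not change $H_d^\mu$: one can make the unused coordinates independent and uniform, and deleting them cannot increase an entropy. The sets $B_L$ of $\psi^\mu$ and $\psi^{\mu,\mu'}$ differ by a set $S$ with $|S|=O(\mu')$. A nearly optimal law for either template has $D_L\le1+(\tau_L/\tau_*)\log2$. By the second inequality in (\ref{eq:cond}), it gives $S$ a mass that vanishes as $\mu'\to0$. Conditioned on the complement of $S$, it is admissible for the other template. By the first inequality in (\ref{eq:cond}), its entropies grow by at most $o(1)$. So the new $H_d$ tends to $H_d^\mu$ as $\mu'\to0$, and Lemma \ref{lem:add} finishes the proof.
\end{proof}

\subsection{Prescribing the capacity and the pl RDT bound}

Let ${\mathcal D}$ be a finite set of widths, and let $0<a_d\le b_d$ for $d\in{\mathcal D}$. Call the pair $(a,b)$ \emph{attainable} if for every $\eps>0$ there are an activation $f$ and a scale $\Lambda>0$ such that
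\[
\Big|\frac{c_\pm(d;f)}\Lambda-a_d\Big|\le\eps\quad\mbox{and}\quad\Big|\frac{\bar c(d;f)}\Lambda-b_d\Big|\le\eps\qquad\mbox{for all }d\in{\mathcal D}.
\]

\begin{theorem}(Possible dependence on the width)\label{thm:profile}
If $da_d$ and $db_d$ are nondecreasing on ${\mathcal D}$, then $(a,b)$ is attainable. One can take $f$ smooth, bounded and even, and $\Lambda$ any sufficiently large number. If each element of ${\mathcal D}$ divides the next, then
\[
\boxed{\ (a,b)\mbox{ is attainable}\quad\Longleftrightarrow\quad da_d\mbox{ and }db_d\mbox{ are nondecreasing}.\ }
\]
\end{theorem}
\begin{proof}
Necessity follows from Lemma \ref{lem:split}. For sufficiency, start from $L=1$ and $\psi=\cos$. Here $H_d=\bar H_d=(\log2)/\tau_1$, and we choose $\tau_1$ so that this is below every $1/b_d$.

For each $e\in{\mathcal D}$ in turn, apply Lemma \ref{lem:add} with $\ell=1$, $A\in(e,e+1)$ and $\lambda=1/(eb_e)$. After these finitely many steps, both $H_d$ and $\bar H_d$ are as close as we wish to
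\[
\max_{e\in{\mathcal D},\ e\ge d}\frac d{eb_e}=\frac1{b_d},\qquad d\in{\mathcal D}.
\]
Next, for each $e\in{\mathcal D}$, apply Lemma \ref{lem:hide} with $\lambda=1/(ea_e)$. Then $\bar H_d$ stays close to $1/b_d$, while $H_d$ becomes close to $\max(1/b_d,1/a_d)=1/a_d$. Theorems \ref{thm:cap} and \ref{thm:pl} complete the proof.
\end{proof}

Three choices show what the theorem says about \cite{Sto24}.
\begin{itemize}
\item Take $a=b$. The pl RDT bound is then exact up to a factor arbitrarily close to $1$, simultaneously on ${\mathcal D}$. At no width can it be replaced, for all activations, by $(1-\eps)\bar c$.
\item Take $a_d=b_d=1/d$. The capacity and the bound both decrease at the fastest rate that Lemma \ref{lem:split} allows. Two neurons store almost $d/2$ times as much per weight as $d$ neurons.
\item Take $a_d=d$ and $b_d=K/d$ with $K$ large. The bound is strictly decreasing on ${\mathcal D}$ and the capacity is strictly increasing. Their ratio is as large as we wish, even at $d=2$.
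\end{itemize}

\subsection{Making a given width optimal}

To compare one width with all the others, we need an upper bound that is uniform in $d$. The estimate (\ref{eq:op}) is too crude for this, so we use chaining.

\begin{lemma}(A net whose accuracy does not depend on the width)\label{lem:net}
Let $u:\mR\to\mR$ and $\phi:\mR\to[0,1]$ have Lipschitz constants with product at most $M$, where $M$ exceeds a large absolute constant. Let $m\ge n$ and
\[
\Phi(\z)\triangleq\frac1m\sum_k\phi\Big(\frac{y_k}{\sqrt d}\sum_jw_ju(Q_{kj}(\z))\Big).
\]
There is a deterministic set of at most $M^{3n}$ weights such that whp every value of $\Phi$ is within $1/M$ of a value of $\Phi$ on this set.
\end{lemma}
\begin{proof}
Here $C$ denotes absolute constants. The differences $u(Q_{kj}(\z))-u(Q_{kj}(\z'))$ are independent and symmetric, with subgaussian norm at most $C\,{\rm Lip}(u)\varrho(\z,\z')$. The same bound, with another $C$, holds for their signed sum over $j$ divided by $\sqrt d$. The differences of the values of $\phi$ are again symmetric, and are independent over $k$. Hence $\Phi(\z)-\Phi(\z')$ has subgaussian norm at most $CM\varrho(\z,\z')/\sqrt m$.

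A $\varrho$-ball of radius $t$ can be covered by $(3t/t')^n$ balls of radius $t'\le t$. By the tail form of Dudley's inequality \cite[Theorem 8.1.6]{Ver18}, the oscillation of $\Phi$ on such a ball exceeds $CMt(\sqrt n+v)/\sqrt m$ with probability at most $2e^{-v^2}$. Take $t=3M^{-3}$ and $v^2=4n\log M$, and apply a union bound over a $t$-net with at most $M^{3n}$ points. Whp all the oscillations are at most $CM^{-2}\sqrt{\log M}\le1/M$.
\end{proof}

\begin{lemma}(All large widths at once)\label{lem:tail}
Consider (\ref{eq:add}) with $\ell=1$, and fix $d_1$ and $\mu$ with $d_1\mu\le1$. If $A$ is large enough, then for all large $\Lambda$ its activation satisfies
\[
\sup_{d\ge d_1}c_+(d;f_\Lambda)\le\frac{1120\,\Lambda}{\lambda d_1}.
\]
\end{lemma}
\begin{proof}
Write $f_\Lambda=Au_1+u_2$, where $u_1(x)=\chi_\mu(\omega_*x)$ and $|u_2|\le1$. For $i=1,2$, let $S_i=d^{-1/2}y\sum_jw_ju_i(g_j)$. Since $\w$ is balanced, $\sqrt dS_i$ is a sum of $d/2$ iid symmetric terms bounded by $2$.

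For large $\Lambda$, the variance $v$ of $u_1(g_1)$ is at least $\mu$. Also $\mE S_1^2=v$ and $\mE S_1^4\le3v^2+4v/d$. Set $\eta=\sqrt{\mu/8}$. Symmetry and the Paley--Zygmund inequality give, for $d\ge d_1$,
\[
\mP(S_1\le-2\eta)\ge\frac1{8(3+4/(dv))}\ge p\triangleq\frac{d_1\mu}{56}.
\]
Hoeffding's inequality gives $\mP(S_2\ge A\eta/2)\le e^{-\kappa}$, where $\kappa\triangleq A^2\eta^2/8$.

Let $\phi_1$ decrease linearly from $1$ to $0$ on $[-2\eta,-\eta]$, and let $\phi_2$ increase linearly from $0$ to $1$ on $[A\eta/2,A\eta]$. Extend both continuously by constants. Let $\Phi_i$ be the average in Lemma \ref{lem:net} for $(u_i,\phi_i)$. We have $\mE e^{-\phi_1(S_1)}\le1-(1-e^{-1})p$ and $\mE e^{\kappa\phi_2(S_2)}\le2$. So at any fixed $\z$,
\[
\mP(\Phi_1(\z)\le p/4)\le e^{-mp/3},\qquad\mP(\Phi_2(\z)\ge p/6)\le(2e^{-\kappa p/6})^m .
\]

Take $\alpha=20\tau_*\Lambda/p=1120\Lambda/(\lambda d_1)$. For large $\Lambda$, Lemma \ref{lem:net} applies to $\Phi_1$ with $M=\omega_*^2$ and to $\Phi_2$ with $M=\omega_L^2$. The two nets have at most $e^{6\tau_*\Lambda n}$ and $e^{6\tau_L\Lambda n}$ points. The first union bound tends to zero because $20/3>6$. The second does so once $A$ is so large that $(20\tau_*/p)(\kappa p/6-\log2)>6\tau_L$. None of the conditions on $A$ and $\Lambda$ involves $d$.

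Thus whp $\Phi_1(\z)>p/5>\Phi_2(\z)$ for all $\z$. For each $\z$, some sample then has $\phi_1(S_1)>\phi_2(S_2)$. For that sample $S_1<-\eta$ and $S_2<A\eta$. Hence $AS_1+S_2<0$, and (\ref{eq:mem}) fails.
\end{proof}

\begin{theorem}(Every width can be optimal, by a factor of two and no more)\label{thm:peak}
For every width $d_0$ and every $\eps\in(0,1)$, there is a smooth bounded even activation $f$ with $0<c_-(d_0;f)<\infty$ and
\[
\boxed{\ c_-(d_0;f)\ \ge\ (2-\eps)\sup_{d\ne d_0}c_+(d;f).\ }
\]
On the other hand, every activation satisfies $c_-(d_0;f)\le2c_-(2d_0;f)$.
\end{theorem}
\begin{proof}
The last statement is Lemma \ref{lem:split}. For the first, start from $\psi=\cos$ and $\tau_1=1$, so that $H_d=\log2<1$. We apply Lemma \ref{lem:add} finitely many times. Each application has $J_{d_0}\le1$, and its error can be made arbitrarily small. Let $d_1=2240d_0$.

\textbf{\emph{(i)}} \emph{Widths below $d_0$.} If $d_0>2$, use $\ell=1$, $\lambda=1$ and $A\in(d_0-1,d_0)$. Then $J_{d_0}=0$, and $J_d=d\ge2$ for $d<d_0$.

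\textbf{\emph{(ii)}} \emph{Widths between $d_0$ and $2d_0$.} For each width $e$ with $d_0<e<2d_0$, let $\ell=\lceil d_0/(e-d_0)\rceil$. Then $2\le\ell\le d_0/2$ and $(\ell-1)e<\ell d_0$. We can therefore choose $A>1$ with $(\ell-1)A<d_0<e<\ell A$. Take $\lambda=1/\binom{d_0}\ell$. Then $J_{d_0}=1$, and
\[
J_e=\binom e\ell\Big/\binom{d_0}\ell\ge\Big(\frac e{d_0}\Big)^\ell\ge1+\ell\,\frac{e-d_0}{d_0}\ge2 .
\]

\textbf{\emph{(iii)}} \emph{Widths from $2d_0$ on.} In the last application, use $\ell=1$, $\lambda=1/d_0$ and $A>d_1$. Then $J_d=d/d_0$ for $d\le d_1$. By the uniformity in Lemma \ref{lem:add}, we may first fix a small $\mu\le1/d_1$, and then take $A$ as large as Lemma \ref{lem:tail} requires. That lemma gives $c_+(d;f_\Lambda)\le\Lambda/2$ for all $d\ge d_1$ and large $\Lambda$.

For any prescribed $\eps'>0$, we thus obtain a template with $|H_{d_0}-1|\le\eps'$ and $H_d\ge2-\eps'$ for all other $d\le d_1$. Apply Theorem \ref{thm:cap} to these finitely many widths, and take $\eps'$ small and $\Lambda$ large.
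\end{proof}

Theorem \ref{thm:peak} also shows that Lemma \ref{lem:split} needs divisibility. For large $d_0$, adding two neurons together with their new inputs and weights can nearly halve the \emph{total} number of samples that the network stores.

\subsection{Quadratic activations with sparse labels -- $f(x)=x^2$}\label{sec:quad}

The extreme shape $1/d$ also occurs without any oscillation. In this subsection only, the weights $\z^{(j)}\in\mR^\delta$ are unconstrained, and $\y$ has exactly $\lfloor pm\rfloor$ positive entries. Denote the corresponding capacities by $c^{(p)}_\pm(d;{\rm quad})$. The splitting argument of Lemma \ref{lem:split} applies to them without change.

\begin{theorem}(Memory capacity; \textbf{quadratic} activation; sparse labels)\label{thm:quad}
For every width $d$,
\[
\boxed{\ \lim_{p\to0}p\,c_\pm^{(p)}(d;{\rm quad})=\frac1d.\ }
\]
\end{theorem}
\begin{proof}
Let $\alpha=a/(pd)$, so that there are $(a+o(1))\delta$ positive samples. Suppose first that $a<1$. Give one neuron with $w_j=-1$ a unit weight vector that is orthogonal to all positive samples and depends only on them. Almost surely it is orthogonal to no negative sample. Give one neuron with $w_j=1$ a sufficiently small multiple of a fixed unit vector, and set the other weights to zero. Then (\ref{eq:mem}) holds.

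Now let $a>1$, and suppose that $\z$ memorizes the data. Scale it so that $\max_{j:\,w_j=1}\|\z^{(j)}\|_2=1$. Restricted to the positive samples, each block has extreme singular values $(\sqrt a\pm1+o(1))\sqrt\delta$ whp. Summing (\ref{eq:mem}) over these samples gives $\|\z^{(j)}\|_2\le R$ for all $j$, where $R\ge1$ depends only on $a$ and $d$.

Call a row \emph{bad} if $\max_{j:\,w_j=1}|Q_{kj}|\ge d+1$ and $\max_{j:\,w_j=-1}|Q_{kj}|\le1$. For fixed weights obeying the two norm conditions, a row is bad with probability at least some $p_0(R,d)>0$. Fix $t\in(0,1)$ with $9dt^2<p_0/4$, and take a $t$-net of these weights with at most $(3R/t)^n$ points. For small $p$ the ratio $m/n$ is large. Chernoff's bound then shows that whp each net point has at least $p_0m/4$ bad rows with negative labels.

By (\ref{eq:op}), passing from the nearest net point to $\z$ changes at most $9dt^2m$ entries by more than $1$. So some negative sample has $\sum_jw_jQ_{kj}(\z)^2\ge d^2-2d\ge0$, which contradicts (\ref{eq:mem}).
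\end{proof}

\section{Conclusion}

We determined how far two findings of \cite{Sto24} extend over generic activations. The advantage of two neurons is real for some activations, where it approaches the sharp factor $d/2$. Every other even width, however, is also optimal for some activation, with the same sharp factor of two over its best competitor. The pl RDT bound admits no uniform constant factor improvement. Yet, apart from lying above the capacity and sharing the splitting law with it, the bound places no restriction on the shape of the capacity along a divisibility chain. Formula (\ref{eq:H}) gives the reason: the bound treats each scale separately, whereas one set of weights has to serve all scales.

Two questions remain open here. The first is to describe all attainable shapes on sets of widths that are not divisibility chains, where our sufficient condition is in general not necessary. The second is whether two quadratic neurons are optimal for balanced labels. By Theorem \ref{thm:profile}, a proof of that would have to use more about the quadratic than the shape of its pl RDT bound.

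\end{document}
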